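\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\FPNP}{\mathsf{FP}^{\mathsf{NP}}}
\newcommand{\Stwo}{\Sigma_2^p}

\title{Jealousy-freeness with Pareto-optimality:\\ Exact Complexity for Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study allocations of indivisible items that are both Pareto-optimal (PO) and jealousy-free up to one item (JF1) or up to any item (JFX). Utilities are additive. With pure goods and bads, the leximin solution has all three properties, but it is intractable. We show that no other solution avoids this cost. Finding any JF1 and PO allocation of pure bads is $\FPNP$-complete and strongly $\NP$-hard when the number of agents is part of the input. This answers two questions of Freeman, Sikdar, Vaish and Xia. The same holds for JFX and PO with pure goods. We then consider cases where existence can fail. Deciding whether JF1 and PO can be achieved for goods is $\Stwo$-complete with five agents. Deciding whether JF1, PO and envy-freeness up to one item can be achieved for pure goods is $\Stwo$-complete with seven agents. All these results hold for normalised utilities. With two agents, the existence of a JF1 and PO allocation is decidable in polynomial time for every mixed manna.
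\end{abstract}

\section{Introduction}

Think of a hospital ward that assigns night shifts, or a department that assigns administrative duties. People disagree about which tasks are worst, and a good assignment makes use of this: there should be no way to relieve one person without burdening another. At the same time, nobody should end up suffering much more than a colleague. The first requirement is Pareto-optimality. The second is a form of equitability, also called jealousy-freeness.

Exact equitability is usually out of reach with indivisible items. Aleksandrov \cite{A20} studied two relaxations of it for mixed manna, JF1 and JFX. Both lower the utility of the happier agent by one item, either by taking away a good or by adding a copy of one of the jealous agent's bads. He showed that the leximin solution is JFX and PO for pure goods and bads. He also showed that JF1 and PO can conflict once some goods have zero utility, and that detecting this conflict is $\NP$-hard.

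These results leave two gaps. First, leximin optimises far more than the axioms ask for, so its hardness does not make the axioms hard. For pure goods, in fact, a market algorithm finds a JF1 and PO allocation in pseudo-polynomial time \cite{F19}. Freeman et al.\ \cite{F20} left the corresponding computational question for bads open. Second, PO is itself hard to verify, so $\NP$-hardness does not determine the complexity of the existence problem. We close both gaps.

\section{Our contributions}

We address the following question. Table~\ref{tab} lists the main answers.

\begin{quote}
\em Question: How hard is it to combine jealousy-freeness up to one item with Pareto-optimality?
\end{quote}

We begin with problems where a solution always exists.
\begin{itemize}
\item Finding a JF1 and PO allocation of pure bads is $\FPNP$-complete. So is finding a JFX and PO allocation of pure goods. Both tasks are strongly $\NP$-hard, and the hardness survives a relaxation of fairness by a factor of $1.01$ (Theorem~\ref{thm:search}). Thus, one call to any solver for either task is enough to compute a leximin allocation of any additive problem.
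\item For pure bads, JF1 is incompatible with fractional PO. Unless $\NP=\coNP$, it is incompatible with every efficiently checkable certificate of PO (Corollary~\ref{cor:cert}).
\item For pure goods without normalisation, $\NP$-hardness extends to every factor below $2$. Any constant factor would give a constant-factor approximation of max-min fairness (Theorem~\ref{thm:approx}).
\end{itemize}

We continue with problems where a solution may not exist.
\begin{itemize}
\item For goods, deciding JF1 and PO, or JFX and PO, is $\Stwo$-complete. This holds whether or not we also ask for EF1 or EFX (Theorem~\ref{thm:goods}).
\item For pure goods, deciding JF1, EF1 and PO is $\Stwo$-complete (Theorem~\ref{thm:pure}).
\item For two agents and any manna, deciding JF1 and PO takes polynomial time (Proposition~\ref{pro:two}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|l|}
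\hline
\bf properties & \bf items & \bf agents & \bf result\\ \hline
JF1+PO; JFX+PO & pure bads & $n$ & search is $\FPNP$-complete (Thm~\ref{thm:search})\\
JFX+PO & pure goods & $n$ & search is $\FPNP$-complete (Thm~\ref{thm:search})\\
JF1+fPO & pure bads & $7$ & may not exist (Cor~\ref{cor:cert})\\ \hline
JF1+PO & goods & $5$ & existence is $\Stwo$-complete (Thm~\ref{thm:goods})\\
JFX+PO & goods & $n$ & existence is $\Stwo$-complete (Thm~\ref{thm:goods})\\
JF1+EF1+PO & pure goods & $7$ & existence is $\Stwo$-complete (Thm~\ref{thm:pure})\\
JF1+PO & any & $2$ & existence is in $\mathsf{P}$ (Prop~\ref{pro:two})\\ \hline
\end{tabular}
\caption{Results for additive utilities. The negative results in the table hold for normalised utilities. The entry $n$ means that the number of agents is part of the input.}
\label{tab}
\end{table}

\section{Related work}

Near jealousy-freeness was introduced by Gourv\`es et al.\ \cite{G14}. For goods, JF1 and JFX are the notions EQ1 and EQX of Freeman et al.\ \cite{F19}. For pure bads, they are the notions DEQ1 and DEQX of Freeman et al.\ \cite{F20}. Table~1 of the latter paper lists the computation of DEQ1+PO and of DEQX+PO allocations as open. Theorem~\ref{thm:search} settles both entries.

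The neighbouring notions for bads are easier. If the jealous agent drops a bad instead of copying it, then fairness and PO can be achieved in pseudo-polynomial time \cite{F20}, even with fractional PO \cite{GM22}. Finding an EF1 and fractionally PO allocation of bads is $\mathsf{PPAD}$-complete \cite{S27}. Hence, that task is not $\NP$-hard unless $\NP=\coNP$.

For goods, deciding JF1 and PO is known to be strongly $\NP$-hard \cite{F19,A20}. Hosseini and Sethia \cite{HS25} study equitability for mixed manna. Hosseini et al.\ \cite{H26} study its combination with envy-freeness. Completeness for $\Stwo$ is known for envy-freeness with PO \cite{K09} (see also \cite{BT26}), and for EFX$_0$ with PO \cite{L26}. We know of no earlier result of this kind for jealousy-freeness.

Our reductions use several known ideas. The encoding of a formula by items of two sizes comes from scheduling \cite{LST90,E14} and max-min allocation \cite{BD05}. Expressing a universal quantifier through Pareto improvements is the method of \cite{K09}. It is classical that transferable money turns PO into welfare maximisation. We make this principle work with polynomially many indivisible coins, and we use the copied bad in JF1 to control bundle sizes to within a fraction of a large item.

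\section{Formal preliminaries}

\subsection{Model}

There are $n\ge2$ agents and a set $M$ of $m$ items. Agent $a$ has a rational utility $u_a(o)$ for item $o$, and $u_a(X)=\sum_{o\in X}u_a(o)$. Utilities are \emph{normalised} if $u_a(M)$ is the same for all agents. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $M$.

An item is a \emph{good} if its utilities are all non-negative and not all zero. It is a \emph{pure good} if they are all positive. \emph{Bads} and \emph{pure bads} are defined symmetrically. For bads, we write $c_a=-u_a$ and speak of costs.

\subsection{Axiomatic properties}

\begin{definition}[JF1, JFX \cite{A20}]
An allocation $A$ is JF1 if, whenever $u_a(A_a)<u_b(A_b)$, one of the following holds:
\begin{enumerate}
\item[(1)] $u_a(A_a)\ge u_b(A_b\cup\{o\})$ for some $o\in A_a$ with $u_a(o)<0$;
\item[(2)] $u_a(A_a)\ge u_b(A_b\setminus\{o\})$ for some $o\in A_b$ with $u_b(o)>0$.
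\end{enumerate}
It is JFX if, for all $a,b$, the inequalities in (1) and (2) hold for every such item $o$.
\end{definition}

\begin{definition}[approximations]
Let $\alpha\ge1$. An allocation of pure bads is $\alpha$-JF1 if, for all $a,b$ with $A_a\ne\emptyset$, some $o\in A_a$ satisfies $c_a(A_a)\le\alpha\,c_b(A_b\cup\{o\})$. An allocation of pure goods is $\alpha$-JFX if $u_b(A_b\setminus\{o\})\le\alpha\,u_a(A_a)$ for all $a,b$ and all $o\in A_b$.
\end{definition}

For $\alpha=1$, these are JF1 and JFX. We need envy-freeness only for goods.

\begin{definition}[EF1, EFX]
An allocation of goods is EF1 if, whenever $u_a(A_a)<u_a(A_b)$, some $o\in A_b$ satisfies $u_a(A_a)\ge u_a(A_b\setminus\{o\})$. It is EFX if this inequality holds for every $o\in A_b$ with $u_a(o)>0$.
\end{definition}

\begin{definition}[PO, fPO]
An allocation $B$ \emph{dominates} $A$ if it gives every agent at least their utility in $A$, and some agent more. An allocation is PO if no allocation dominates it. It is \emph{fractionally PO} (fPO) if this remains true when $B$ may split items.
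\end{definition}

\subsection{Computational problems}

We call a search problem \emph{$\FPNP$-complete} if two conditions hold. It can be solved in polynomial time with an $\NP$ oracle, and every function in $\FPNP$ can be computed in polynomial time with one call to an arbitrary solver for it. Hardness is \emph{strong} if it holds for polynomially bounded integer utilities. Our search reductions start from the following problem.

\begin{quote}
{\sc WeightedSat}\\
\emph{Data}: a CNF formula $\varphi$ with variables $x_1,\dots,x_r$ and $q$ clauses, in which each literal occurs at most twice, and integers $w_1,\dots,w_r\ge0$.\\
\emph{Result}: a satisfying assignment whose true variables have the greatest total weight, or a report that $\varphi$ is unsatisfiable.
\end{quote}

Krentel \cite{K88} proved that finding the lexicographically largest satisfying assignment of a formula is $\FPNP$-complete. This carries over to {\sc WeightedSat}. Convert the formula to CNF with auxiliary variables. As in \cite{T84}, give each occurrence of a variable its own copy, and join the copies by a cycle of implications. Give decreasing powers of two to one copy of each original variable, and weight $0$ to all other variables. The same transformation shows that the problem is $\NP$-hard when all weights are $0$.

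If $\varphi$ is satisfiable, then its $r$ true literals cover all clauses, so $q\le2r$. We assume this inequality for all instances of {\sc WeightedSat}.

\section{PO with coins}\label{sec:coins}

We first describe problems in which PO forces an allocation to solve an optimisation task. Each item $o$ has a \emph{size} $p(o)>0$, and $P=p(M)\ge1$. Each agent $a$ gives it a \emph{score} $s_a(o)$, where $|s_a(o)|\le S\,p(o)$ for some $S\ge1$. Let $\gamma$ and $\varepsilon$ be the largest powers of two with
\[
\gamma\le\frac1{100n},\qquad \varepsilon\le\frac1{100nS^2P},
\]
and let $\eta=\varepsilon^2<\gamma$. For a sign $\sigma\in\{1,-1\}$, the utilities are
\begin{equation}\label{eq:u}
u_a(o)=\sigma p(o)+\varepsilon s_a(o).
\end{equation}
The items are pure goods if $\sigma=1$ and pure bads if $\sigma=-1$. We write $s(A)=\sum_a s_a(A_a)$.

Every item is either a \emph{block} of integer size or a \emph{coin}. Coins are grouped into \emph{currencies}. To make a currency of integer amount $d\ge1$, take $d/\gamma$ coins of size $\gamma$, and break each of $n$ of them into coins of sizes $\gamma/2,\gamma/4,\dots,\eta,\eta$. Within a currency, each agent's score is proportional to size. An agent therefore cares only about the amount they hold of each currency.

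\begin{lemma}\label{lem:change}
A currency of amount $d$ can be divided among the agents in any non-negative amounts that are multiples of $\eta$ and sum to $d$.
\end{lemma}

\begin{proof}
We process the sizes $x=\eta,2\eta,\dots,\gamma/2$. At the start of round $x$, all remaining demands and all remaining coins are multiples of $x$, and at least $n$ coins have size $x$. Give one of these to each agent whose demand is an odd multiple of $x$. The total remaining demand is now a multiple of $2x$, so an even number of coins of size $x$ remain. Glue them in pairs, and treat each pair as one coin. After the last round, all coins have size $\gamma$ and all demands are multiples of $\gamma$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $A$ be PO. Let $B$ be an allocation in which each agent $a$ has $p(B_a)=p(A_a)$ and holds coins of total size at least $1$. Then $s(B)<s(A)+1$. If $A$ is fPO, this holds even when $B$ splits blocks.
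\end{lemma}

\begin{proof}
Suppose that $s(B)\ge s(A)+1$. Put $\Delta_a=s_a(B_a)-s_a(A_a)$. Then $|\Delta_a|\le2SP$, and the mean $\bar\Delta$ of these numbers is at least $1/n$. The numbers $\varepsilon(\bar\Delta-\Delta_a)$ sum to zero. Round each of them up or down to a multiple $\tau_a$ of $\eta$, keeping the sum zero. We have $|\tau_a|\le5\varepsilon SP<1$.

Starting from $B$, change the amount of coins held by agent $a$ by $\sigma\tau_a$. Agents with a negative change pay multiples of $\eta$ in currencies that they hold, and the other agents share these payments. By Lemma~\ref{lem:change}, some distribution of the coins realises the new amounts. The score of agent $a$ changes by at most $S|\tau_a|$. Compared with $A$, this agent therefore gains at least
\[
\varepsilon\Delta_a+\tau_a-\varepsilon S|\tau_a|\ \ge\ \frac{\varepsilon}{n}-\varepsilon^2-5\varepsilon^2S^2P\ >\ 0.
\]
Every agent gains, which is a contradiction.
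\end{proof}

\section{JF1, JFX and PO with pure items}

Lemma~\ref{lem:transfer} says that a PO allocation nearly maximises the score among allocations with the same bundle sizes. We now use jealousy-freeness to fix these sizes.

For JFX with goods, it is enough that every agent holds a coin. For JF1 with bads, an agent who holds a block may point to that block and ignore the coins. We therefore add a \emph{reference agent} for whom every item is cheap. The block is then of little use in a comparison with the reference agent, while PO ensures that the reference agent holds only coins. This agent destroys normalisation, so we first show how to restore it.

\begin{lemma}\label{lem:norm}
Let $1\le\alpha<2$. Finding an $\alpha$-JF1 and PO allocation of pure bads reduces in polynomial time to the normalised case. The reduction adds two agents and keeps polynomially bounded integer costs polynomially bounded.
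\end{lemma}

\begin{proof}
We may assume $m\ge2$. Let $K=2\max_a c_a(M)$. Add one bad $o^*$ and two new agents. Each new agent has cost $K$ for each of the $m+1$ bads. Each old agent $a$ has cost $(m+1)K-c_a(M)>2K$ for $o^*$. All totals are now $(m+1)K$.

Let $A$ be $\alpha$-JF1 and PO. Some old agent $b$ does not hold $o^*$. A new agent without $o^*$ must hold nothing. Otherwise, their cost would be at least $K$, whereas $\alpha\,c_b(A_b\cup\{o\})\le\alpha K/2<K$ for each of their bads $o$.

Hence, some new agent holds nothing. Comparison with this agent shows that every cost in $A$ is at most $\alpha K<2K$. So $o^*$ goes to a new agent, who holds nothing else. The old agents share exactly the old bads, and their bundles form an $\alpha$-JF1 and PO allocation of the original problem.
\end{proof}

\begin{theorem}\label{thm:search}
Let $1\le\alpha\le1.01$. With normalised additive utilities and an unbounded number of agents, each of the following tasks is $\FPNP$-complete and strongly $\NP$-hard:
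\begin{enumerate}
\item[(a)] finding an $\alpha$-JF1 and PO allocation, or a JFX and PO allocation, of pure bads;
\item[(b)] finding an $\alpha$-JFX and PO allocation of pure goods.
\end{enumerate}
\end{theorem}

\begin{proof}
A leximin allocation lexicographically maximises the vector of utilities sorted in increasing order. It is JFX and PO for pure goods \cite{F19} and for pure bads \cite{F20}. An $\NP$ oracle lets us find the optimal vector by binary search, and then an optimal allocation item by item. This gives the upper bounds.

For hardness, it suffices to treat $\alpha=1.01$. We reduce from {\sc WeightedSat}, using $\sigma=-1$ for (a) and $\sigma=1$ for (b).

\emph{Agents and items.} There is one agent for each of the $2r$ literals. In case (a), there is also a reference agent $z$. The items are:
\begin{itemize}
\item a block of size $4$ for each variable, which \emph{fits} the two literals of that variable;
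\item a block of size $2$ for each clause, which fits the literals in that clause;
\item a \emph{private} currency of amount $8$ for each literal;
\item a \emph{common} currency, of amount $6r-2q+1300$ in case (a) and $6r-2q$ in case (b).
\end{itemize}
No block fits $z$. The total size is $P=13(2r+100)$ in case (a) and $P=13\cdot2r$ in case (b).

\emph{Utilities.} Let $W=\sum_iw_i$, $H=2(W+1)$ and $H'=HP+W+1$. We define \emph{raw scores} $s'_a$ as follows.
\begin{itemize}
\item The block of $x_i$ has raw score $w_i$ for the agent $\neg x_i$.
\item A block has raw score $-H'$ for every agent whom it does not fit.
\item A private coin $o$ has raw score $-Hp(o)$ for every agent except its own literal.
\item All other raw scores are $0$.
\end{itemize}
Put $s_a(o)=s'_a(o)-p(o)s'_a(M)/P$ and $S=2H'$, and define utilities by \eqref{eq:u}. They are normalised because $s_a(M)=0$. Two allocations with the same bundle sizes differ by the same amount in $s$ and in $s'$, so we may apply Lemma~\ref{lem:transfer} to raw scores.

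In case (a), we finally divide all costs of $z$ by $100$. This does not affect PO, and Lemma~\ref{lem:norm} restores normalisation.

The problem has polynomial size, since each broken coin has $O(\log(1/\eta))$ pieces. If all weights are $0$, then $1/\varepsilon$ is polynomially bounded. Multiplying by $100P/(\varepsilon\eta)$ then makes all utilities polynomially bounded integers.

\emph{Decoding.} Let $A$ be a solution. Set $x_i$ to true if and only if the agent $\neg x_i$ holds the block of $x_i$. We claim that this is an optimal satisfying assignment whenever $\varphi$ is satisfiable. The claim proves the theorem: if the decoded assignment fails to satisfy $\varphi$, we report unsatisfiability.

So fix an optimal satisfying assignment, of weight $\mathrm{OPT}$. It defines a \emph{target placement} of the blocks. Each variable block goes to its false literal, and each clause block goes to one of its true literals. All blocks then fit their holders, each agent has blocks of total size at most $4$, and the blocks have total raw score $\mathrm{OPT}$.

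Define the \emph{load} of a literal $a$ as $\lambda_a=p(A_a)$, and let $\lambda_z=p(A_z)/100$. A weighted average of the loads equals $13$. Since $\varepsilon SP<0.001$, the absolute utility of any set $X$ is within $0.001$ of $p(X)$ for a literal, and within $0.001$ of $p(X)/100$ for $z$.

\emph{Step 1: every load exceeds $8$.} Take an agent $b$ with $\lambda_b\ge13$. Items have size at most $4$. In both cases, fairness therefore gives $\lambda_b\le1.01\lambda_a+4.1$ for every agent $a$. Hence, $\lambda_a>8$.

\emph{Step 2: every block fits its holder.} Start from the target placement, and fill each bundle with coins up to its size in $A$. Step~1 and Lemma~\ref{lem:change} show that this is possible, and that each agent gets coins of total size more than $4$. The resulting allocation has raw score at least $-HP$. If some block did not fit its holder in $A$, then $s'(A)\le W-H'=-HP-1$. This contradicts Lemma~\ref{lem:transfer}.

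\emph{Step 3: every load lies in $[12.5,13.5]$.} Consider case (b) first. By Step~2, each agent has blocks of total size at most $8$. By Step~1, each agent also holds a coin. Removing that coin, whose size is at most $0.01$, gives $\lambda_b\le1.01\lambda_a+0.05$ for all $a,b$.

In case (a), Step~2 shows that $z$ holds only coins. Also, any single item adds at most $0.04$ to the load of $z$. The two comparisons between $z$ and a literal $a$ give
\[
\lambda_z\le1.01\lambda_a+0.05\qquad\text{and}\qquad\lambda_a\le1.01\lambda_z+0.05.
\]
In both cases, $\max_a\lambda_a\le1.0201\min_a\lambda_a+0.11$. The bounds follow because $\min_a\lambda_a\le13\le\max_a\lambda_a$.

\emph{Step 4: the decoded assignment is optimal.} Start again from the target placement. Give each literal all of their private currency, which brings their bundle size to at most $12$. By Step~3, we can then fill all bundles with the common currency up to their sizes in $A$. The result has raw score $\mathrm{OPT}$, and every agent holds coins of total size at least $8$. By Lemma~\ref{lem:transfer},
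\begin{equation}\label{eq:opt}
s'(A)>\mathrm{OPT}-1\ge-1.
\end{equation}
Suppose that a literal holds both a variable block and a clause block in $A$. Their coins then have total size at most $13.5-6=7.5$. At least $1/2$ of their private currency is held by other agents. Hence, $s'(A)\le W-H/2=-1$, contradicting \eqref{eq:opt}.

Thus, every clause block is held by a true literal of that clause, and the decoded assignment satisfies $\varphi$. Its weight is an integer that is at least $s'(A)$. By \eqref{eq:opt}, this weight is $\mathrm{OPT}$.
\end{proof}

The market algorithms in \cite{F19,F20,GM22} certify PO by prices. No method of this kind can deliver JF1 for bads.

\begin{corollary}\label{cor:cert}
(i) There is a problem with $7$ agents and normalised additive utilities for pure bads in which no JF1 allocation is fPO. (ii) Unless $\NP=\coNP$, there is no property of allocations that belongs to $\NP$, implies PO, and is compatible with JF1 in every normalised additive problem with pure bads.
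\end{corollary}

\begin{proof}
For (i), apply construction (a), with zero weights, to the formula made of all four clauses $\ell_1\vee\ell_2$ with $\ell_i\in\{x_i,\neg x_i\}$. Splitting each block equally between the two agents whom it fits gives each literal total size $4$. If $A$ is fPO, this fractional placement can serve as the target placement in Steps~2 and~4, with $\mathrm{OPT}=0$. A JF1 and fPO allocation would then decode to a satisfying assignment, but the formula has none. This problem has five agents. Lemma~\ref{lem:norm} adds two more, and its proof applies equally to fPO.

For (ii), apply construction (a) to a formula $\varphi$. Consider a JF1 allocation that has the property and does not decode to a satisfying assignment. Such an allocation exists exactly when $\varphi$ is unsatisfiable. Unsatisfiability would therefore belong to $\NP$.
\end{proof}

\section{Approximate JFX and PO with pure goods}

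If we give up normalisation and ask only for $\NP$-hardness, then a simpler argument handles much weaker fairness for goods.

\begin{theorem}\label{thm:approx}
Consider finding an $\alpha$-JFX and PO allocation of pure goods with additive utilities and an unbounded number of agents.
\begin{enumerate}
\item[(a)] For every fixed $\alpha\in[1,2)$, this task is strongly $\NP$-hard, even with three distinct item utilities.
\item[(b)] For every integer $\alpha\ge1$, a polynomial-time algorithm for it gives a polynomial-time $2\alpha$-approximation of $\max_A\min_au_a(A_a)$ for non-negative additive utilities.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a CNF formula in which each literal occurs at most twice. There is one agent for each literal and one for each clause. Each variable has a token, worth $2$ to both of its literals. Each literal has two tickets, worth $1$ each to that literal. Each occurrence of the literal is matched to a different one of these tickets, which is also worth $1$ to the clause of that occurrence. Each clause has one more good, worth $1$ to that clause. All other utilities equal an inverse-polynomial $\delta>0$ with $\alpha(1+m\delta)<2$. An agent's \emph{main utility} is their utility without the terms $\delta$.

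Suppose the formula is satisfiable. Give tokens to the true literals, and let the false literals keep their tickets. Give each clause its own good and a ticket of one of its true literals. However we assign the remaining goods, we obtain an allocation $B$ in which every utility is at least $2$.

Let $A$ be $\alpha$-JFX and PO. Suppose some agent has main utility at most $1$. Then every bundle is worth less than $2$ to its holder after the removal of any one good. A bundle containing a good worth $\delta$ to its holder thus has main utility at most $1$. Any other bundle consists of at most one good, or of two goods worth $1$ each. So all utilities are at most $2$ and one is less than $2$. Then $B$ dominates $A$, a contradiction.

Hence, every main utility is at least $2$. Each clause holds a ticket of one of its literals, and that literal must hold its token. Making the token holders true satisfies the formula.

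(b) Let the utilities be integers. For an integer $t\ge1$, run the algorithm on $u'_a(o)=\min\{u_a(o)+1/(4\alpha m),\,t\}$. Let $\mu$ be the least value of $u'_a(A_a)$ in its output $A$. A bundle with two distinct goods $o,o'$ satisfies
\[
u'_b(A_b)\le u'_b(A_b\setminus\{o\})+u'_b(A_b\setminus\{o'\})\le2\alpha\mu.
\]
Every other bundle is worth at most $t$.

Suppose the optimum is at least $t$. An optimal allocation gives everyone at least $t$ under $u'$, so it would dominate $A$ if $2\alpha\mu<t$. Therefore, $2\alpha\min_au_a(A_a)\ge t-1/2$. By integrality, $\min_au_a(A_a)\ge t/(2\alpha)$.

Binary search finds a value $t\ge0$ for which this last inequality holds, and for which it fails at $t+1$. The optimum is then at most $t$.
\end{proof}

We know of no constant-factor approximation for the max-min problem in (b); see \cite{C09} for weaker guarantees.

\section{JF1, JFX and PO with goods}

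We turn to the existence problem {\sc PossibleJF1andPO} of \cite{A20} and its variants. Each of them belongs to $\Stwo$: we guess an allocation, check fairness, and require that no allocation dominates it. For hardness, we go through an auxiliary problem.

\begin{quote}
{\sc CappedPO}\\
\emph{Data}: additive integer utilities $v_a$ for goods, and an integer cap $t\ge1$.\\
\emph{Result}: is there a PO allocation $A$ with $v_a(A_a)\le t$ for every agent $a$?
\end{quote}

Different agents may have different positive caps, since rescaling makes the caps equal. We often use the fact that a PO allocation gives each good to an agent who values it positively.

\subsection{PO under caps}

\begin{lemma}\label{lem:three}
{\sc CappedPO} is $\Stwo$-hard with three agents.
\end{lemma}

\begin{proof}
The following problem is $\Stwo$-complete \cite{EW13}. Given positive integers $q_1,\dots,q_k,R$ and $r\le k$, is there an integer in $[R,R+2^r)$ that is not a subset sum of $q_1,\dots,q_k$?

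Let $Z=\sum_jq_j+R+2^r$ and $G=rZ-R\ge2^r$. The \emph{ordinary} goods have the same utility for agents 1 and 2, and utility $0$ for agent 3. Their utilities are $q_1,\dots,q_k$, together with a pair $Z,\,Z+2^i$ for each $0\le i<r$. Let $V$ be their total. There are two more goods, $g$ and $h$, with the following utilities. The table also gives the caps.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $g$ & $h$ & cap\\ \hline
agent 1 & $G$ & $0$ & $rZ+2^r-1$\\
agent 2 & $0$ & $G$ & $V+G-rZ$\\
agent 3 & $1$ & $2$ & $1$\\ \hline
\end{tabular}
\end{center}

In a PO allocation within the caps, $h$ goes to agent 2. The first two caps sum to less than $V+2G$, so $g$ goes to agent 3. The utility vector is therefore
\[
U(s)=(rZ+s,\ V+G-rZ-s,\ 1)
\]
for some integer $0\le s<2^r$. Conversely, every $U(s)$ is attained by giving agent 1 a suitable good from each pair.

Suppose $B$ dominates $U(s)$. Agent 3 holds at least one of $g,h$. They cannot hold both, because the other two agents need a total of $V+G$. Those two agents then get at most $V+G$, so their utilities are unchanged, and agent 3 must gain. Hence, agent 3 holds $h$ and agent 1 holds $g$. The ordinary goods of agent 1 are worth $rZ+s-G=R+s<Z$. So $R+s$ is a subset sum of the $q_j$.

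Conversely, such a subset gives an allocation $B$ of this form, which dominates $U(s)$. Thus, some $U(s)$ is undominated exactly when the given instance is positive.
\end{proof}

\begin{lemma}\label{lem:unary}
{\sc CappedPO} is $\Stwo$-hard with polynomially bounded numbers. Moreover, let $\mu_a$ be the least positive item utility of agent $a$. We may assume that every positive instance has a solution $A$ with
\begin{equation}\label{eq:extra}
v_a(A_a)+\mu_a\ge t\qquad\text{and}\qquad v_a(A_a)+\mu_a\ge v_a(A_b\setminus\{o\})
\end{equation}
for all $a,b$ and all $o\in A_b$ with $v_a(o)>0$.
\end{lemma}

\begin{proof}
Let $\varphi(x,y)$ be a 3-CNF formula with $q\ge2$ clauses and $r\ge2$ variables in total. It is $\Stwo$-complete to decide whether some assignment to $x$ makes $\varphi(x,\cdot)$ unsatisfiable \cite{St76}.

Each variable in $y$ has one token, shared by its two literals. Each variable in $x$ has two tokens, one per literal, and a spare good. Each literal $\ell$ has tickets $(\ell,1),\dots,(\ell,q)$. There are also goods $e_1,\dots,e_q$ and $g$. The following table lists the agents and all their positive utilities.
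\begin{center}\small
\begin{tabular}{|l|l|c|}\hline
agent & utilities & cap\\ \hline
literal $\ell$ & $q$ for its token; $1$ for each of its tickets & $q$\\
clause $j$ & $1$ for $e_j$; $1$ for each $(\ell,j)$ with $\ell$ in clause $j$ & $1$\\
$h$ & $q$ for $g$; $1$ for each $e_j$ & $q$\\
$d$ & $q+1$ for $g$; $1$ for each ticket & $rq$\\
keeper of an $x$-literal $\ell$ & $2$ for the token of $\ell$; $1$ for the spare good of its variable & $2$\\ \hline
\end{tabular}
\end{center}
All agents other than keepers are \emph{main} agents. Their caps sum to $T=3rq+2q$.

Consider a PO allocation within the caps. Each spare good is held by a keeper, who cannot also hold a token. So the main agents hold at least $r$ tokens, all tickets, all $e_j$ and $g$. Their total utility is at least $rq+2rq+q+q=T$. Equality must hold. Hence, every main agent is at their cap, and exactly one token of each variable in $x$ is with a keeper. Call the literal of that token false. This defines an assignment to $x$, and the utility vector depends only on this assignment. We denote it by $U(x)$: main agents get their caps, keepers of false literals get $2$, and keepers of true literals get $1$.

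Every $U(x)$ is attained. Choose any $y$, and define $A(x,y)$ as follows. True literals hold their tokens, and false literals hold their tickets. Agent $d$ holds the other tickets, clause $j$ holds $e_j$, and $h$ holds $g$. Keepers of false literals hold their tokens, and keepers of true literals hold the spare goods.

It remains to show that $U(x)$ is dominated exactly when $\varphi(x,\cdot)$ is satisfiable. If $\varphi(x,y)$ is true, modify $A(x,y)$. Each clause $j$ takes from $d$ a ticket $(\ell,j)$ of one of its true literals, and passes $e_j$ to $h$. Then $h$ passes $g$ to $d$. Agent $d$ gains $1$, and nobody loses.

Conversely, let $B$ dominate $U(x)$. Keepers of false literals must hold their tokens. The main agents then have total utility at most $T+1$. They cannot give up another token, because $q\ge2$. So the other keepers hold the spare goods, and no keeper gains. Some main agent gains, which requires $d$ to hold $g$. Agent $h$ then needs every $e_j$, so each clause holds a ticket of one of its literals. That literal lacks a ticket and must hold its token. The literals holding their tokens are consistent with each other and with $x$, and they satisfy $\varphi$.

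Finally, we check \eqref{eq:extra} in $A(x,y)$. Before rescaling, $\mu_a=1$ for all agents, and each agent is within $1$ of their cap. A clause values any bundle at no more than $3$. A keeper values any bundle at no more than $2$. All other agents are envy-free. Rescaling to the common cap $t=2rq$ preserves \eqref{eq:extra}.
\end{proof}

\subsection{From caps to jealousy-freeness}

\begin{theorem}\label{thm:goods}
For goods with normalised additive utilities:
\begin{enumerate}
\item[(a)] deciding whether a JF1 and PO allocation exists is $\Stwo$-complete with five agents;
\item[(b)] deciding whether a JF1 and PO allocation exists, and deciding whether a JFX and PO allocation exists, are strongly $\Stwo$-complete with an unbounded number of agents.
\end{enumerate}
These statements remain true if the allocation must also be EF1, or must also be EFX.
\end{theorem}

\begin{proof}
Take an instance of {\sc CappedPO}. For each old agent $a$, add a private good, worth $\pi_a>0$ to $a$ and $0$ to everyone else. Add an agent $z$ with a private good worth $t$. Add an agent $y$ and a good $o^*$. Agents $y$ and $z$ value all old goods at $0$. Choose positive utilities for $o^*$ so that all agents have the same total.

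In a PO allocation, every private good is with its owner. If the allocation is also JF1, then $y$ holds $o^*$. Otherwise, $y$ would have utility $0$, while the holder of $o^*$ would have two positively valued goods. Call an allocation \emph{regular} if the new goods are placed in this way and the old goods are shared among the old agents. Every JF1 and PO allocation is regular.

A regular allocation is PO exactly when its restriction $A$ to the old goods is PO. Indeed, a dominating allocation must leave $o^*$ with $y$, and it can then be made regular without harming anyone. In a regular allocation, $y$ and $z$ each hold one good, so all fairness conditions towards them hold. They also do not envy any old agent.

For JF1, let $\pi_a$ be $t$ plus the total utility of $a$ for the old goods. Agent $z$ is JF1 towards $a$ exactly when $v_a(A_a)\le t$. Every agent has utility at least $t$, so all other JF1 conditions follow from those of $z$. Old agents do not envy each other, so EFX and EF1 hold as well. Lemmas~\ref{lem:three} and~\ref{lem:unary} now give the claims for JF1.

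For JFX, use Lemma~\ref{lem:unary} with $\pi_a=\mu_a$. Agent $z$ is JFX towards $a$ exactly when $v_a(A_a)\le t$. So a JFX and PO allocation gives a solution of {\sc CappedPO}. Conversely, take a solution satisfying \eqref{eq:extra}. The first inequality makes its regular extension JFX, and the second makes it EFX.
\end{proof}

\subsection{The case of $2$ agents}

With two agents, the problem is easy even when we allow bads and mixed items. We use the sequence of allocations behind the generalised adjusted winner procedure \cite{Az19}.

\begin{proposition}\label{pro:two}
For two agents with arbitrary additive utilities, we can decide in polynomial time whether a JF1 and PO allocation exists, and find one if it does.
\end{proposition}

\begin{proof}
Call $o$ \emph{contested} if $u_1(o)u_2(o)>0$. Items worth $0$ to both agents can be ignored. PO forces every other uncontested item to the agent who values it more, and that agent values it non-negatively.

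Let $A^0$ give all contested goods to agent 1 and all contested bads to agent 2. Switch the contested items one at a time, in increasing order of $u_1(o)/u_2(o)$, to obtain $A^1,\dots,A^k$. Each $A^j$ maximises $u_1+\theta u_2$ for some $\theta>0$, and so is PO. We show that testing these allocations is enough.

Suppose agent 1 is not jealous in $A^0$, and agent 2 is not jealous in $A^k$. If $k=0$, we are done. Otherwise, there are consecutive allocations $A,A'$ such that agent 1 is not jealous in $A$ and agent 2 is not jealous in $A'$. If $u_2(A_2)\ge u_1(A'_1)$, the switched item shows that $A$ is JF1. If not, it shows that $A'$ is JF1.

By symmetry, the remaining case is that agent 1 is jealous in $A^0$. Let $B$ be JF1 and PO. Then
\[
u_1(B_1)\le u_1(A^0_1)<u_2(A^0_2)\le u_2(B_2).
\]
Removing a contested good from $B_2$, or adding a contested bad from $B_1$, leaves agent 2 with utility at least $u_2(A^0_2)$. So the item witnessing JF1 in $B$ is an uncontested good of agent 2. The same item witnesses JF1 in $A^0$.
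\end{proof}

\section{JF1, EF1 and PO with pure goods}

Theorem~\ref{thm:goods} needs zero utilities, since JF1 and PO are always compatible for pure goods. Adding EF1 restores the full complexity. We enforce the caps through additional agents who would become envious if a cap were exceeded. JF1 limits each of these agents to one good.

\begin{theorem}\label{thm:pure}
For pure goods with normalised additive utilities, deciding whether a JF1, EF1 and PO allocation exists is $\Stwo$-complete with seven agents. It is strongly $\Stwo$-complete with an unbounded number of agents.
\end{theorem}

\begin{proof}
Take an instance of {\sc CappedPO} with $N\ge2$ agents, whom we call \emph{main}, and a set $O$ of old goods. Let $f_a(o)=v_a(o)$ if $v_a(o)>0$, and $f_a(o)=t+1$ otherwise. Then $f_a(X)\le t$ says that $X$ respects the cap and contains only goods that $a$ values. Choose
\[
\delta=\frac1{|O|+N+1},\qquad L=N+\max_af_a(O),\qquad \Gamma=100NL.
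\]
For each main agent $a$, add five \emph{anchors}, a \emph{watcher} $a'$ and a good $g_a$. Also add an agent $y$ and a good $o^*$. The utilities are as follows, where $b\ne a$.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & $o\in O$ & anchor of $a$ & anchor of $b$ & $g_a$ & $g_b$\\ \hline
$a$ & $\max\{v_a(o),\delta\}$ & $11L$ & $10L$ & $\delta$ & $\delta$\\
$a'$ & $f_a(o)\Gamma$ & $11L\Gamma$ & $10L\Gamma$ & $(44L+t)\Gamma$ & $\Gamma$\\
$y$ & $\Gamma$ & $\Gamma$ & $\Gamma$ & $\Gamma$ & $\Gamma$\\ \hline
\end{tabular}
\end{center}
Choose the utilities for $o^*$ so that all totals are equal, and every agent values $o^*$ more than all other goods together. For a main agent, the goods other than anchors and $o^*$ are worth less than $L$ in total.

Let $A$ be JF1, EF1 and PO. Some main agent does not hold $o^*$, and so has utility below $\Gamma$. By JF1, each watcher and $y$ hold at most one good. The main agents then hold at least $4N-1$ anchors, so one of them holds at least three. EF1 towards this agent forces $y$ to hold $o^*$. It then forces each watcher $a'$ to hold $g_a$, because every other available good is worth at most $11L\Gamma<20L\Gamma$ to $a'$.

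The main agents thus hold all anchors and all old goods. If one of them had six or more anchors, another would have at most four. The latter would have utility below $45L$, while the former would retain at least $50L$ after any removal. This violates JF1, so each main agent has five anchors. By PO, each has their own five. EF1 of $a'$ towards $a$ now says
\[
44L+t\ \ge\ 44L+f_a(A_a\cap O).
\]
So the old goods respect the caps and go to agents who value them. Their allocation is PO under $v$, because any improvement under $v$ would also improve $A$.

Conversely, take a solution of {\sc CappedPO}, and place the new goods as above to obtain $A$. Only main agents hold more than one good, so we need to check fairness only towards them. Every agent has utility at least $55L$, and a main agent has less than $45L$ after losing an anchor. This gives JF1. Neither $y$ nor any main agent envies a main agent. Watcher $a'$ is EF1 towards $a$ by the displayed inequality. Towards another main agent, EF1 holds because $40L+L\le44L$.

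To prove PO, let $B$ give every agent at least their utility in $A$. Agent $y$ must keep $o^*$. Each main agent needs utility $55L$, and hence five anchors. So each gets exactly five, and these must be their own. Each watcher $a'$ must then keep $g_a$.

The terms $\delta$ sum to less than $1$, so integrality gives $v_a(B_a\cap O)\ge v_a(A_a\cap O)$ for each main agent. The original solution is PO. Hence, these are all equalities, and $B$ gives every old good to a main agent who values it under $v$. All utilities in $B$ therefore equal those in $A$.

The new problem has $2N+1$ agents. Lemmas~\ref{lem:three} and~\ref{lem:unary} complete the proof.
\end{proof}

\section{Discussion}

Copying a bad was proposed in \cite{F20} because leximin satisfies the resulting notion, whereas it can fail the notion based on dropping a bad. Theorem~\ref{thm:search} shows the price of this choice. With dropping, a fair and PO allocation of bads can be found in pseudo-polynomial time. With copying, the task is as hard as computing leximin itself. Under JF1, goods and bads also behave differently: pure goods admit a pseudo-polynomial algorithm, and pure bads do not unless $\mathsf{P}=\NP$.

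Theorems~\ref{thm:goods} and~\ref{thm:pure} limit another natural approach. One might look for a welfare rule, computable with an $\NP$ oracle, that always returns a PO allocation and also meets the fairness requirement whenever some PO allocation does. Testing its output would decide a $\Stwo$-complete problem in $\mathsf{P}^{\NP}$. In the settings of these theorems, no such rule exists unless the polynomial hierarchy collapses.

\section{Conclusions}

For normalised additive utilities, we showed that finding JF1 and PO allocations of pure bads, and JFX and PO allocations of pure goods, are $\FPNP$-complete tasks. We also showed that existence is $\Stwo$-complete for JF1 and PO with goods, and for JF1, EF1 and PO with pure goods.

Our results leave several cases undecided. Theorem~\ref{thm:search} uses many agents, and we do not know whether a fixed number suffices. For the existence of JF1 and PO allocations with normalised utilities, we have not determined the complexity with three or four agents. Finally, we do not know whether some constant $\alpha$ allows an $\alpha$-JF1 and PO allocation of pure bads to be found in polynomial time.

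\end{document}
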